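\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{urule}{Rule}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hk}{\mathcal H}
\newcommand{\kk}{\mathsf k}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\sbar}{\bar\sigma}
\renewcommand{\abstractname}{Summary}

\title{Online Gaussian Process Predictive Control with Polylogarithmic\\
Memory and Regret under Truncated Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

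\begin{abstract}
A Gaussian process that is learned online inside a predictive controller
has to discard most of its data. We show that, under Gaussian noise with
bounded support, it can do so and still learn at the optimal rate.
Consider a plant with $d$ regressors in a compact set, a known norm bound
in the space of the squared exponential kernel, and a known noise bound.
Over $T$ steps our update rule stores $O(\gamma_T)$ points, where
$\gamma_T=(\log T)^{d+1}/(\log\log T)^d$. Its error bound holds for every
noise realization, and its expected cumulative model error is
$O(\gamma_T)$ without excitation. In the worst case over regressor
sequences, no predictor attains a smaller order, even if it keeps all
data. On this model we build a stochastic predictive controller that
never violates the constraints and has expected regret $O(\gamma_T^2)$.
It requires the noise density, a known safe input at each state, and exact
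dynamic programming. The benchmark is any safe feedback that has a bounded
relative value function and satisfies a Slater-type condition, with known
constants. An unknown noise bound can be learned online, at the price of
further logarithmic factors and a small failure probability. For plants of
H\"older smoothness $\nu$, the same design attains the minimax regret
$T^{d/(\nu+d)}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

The performance of model predictive control (MPC) is limited by the
quality of its model. Gaussian processes (GPs) offer a way to improve the
model during operation and to quantify the remaining error
\cite{Rasmussen,Scampicchio}. Three demands then compete. Real-time
operation calls for a small training set, hard constraints call for an
error bound that never fails, and good performance calls for fast
learning.

Maiworm et al~\cite{Maiworm} studied this situation for nonlinear
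autoregressive plants with Gaussian noise of bounded support. They used an
evolving GP \cite{Kocijan}, which selects samples by their prediction
error and variance, and analyzed input-to-state stability with respect to
the prediction error. In their simulations, forty selected points
performed almost as well as an unlimited data set. Their analysis does not
say how small the model error becomes or how much performance is lost
while learning. They noted that the explicit GP error bounds they cite
hold only with high probability, and they left the automatic choice of
safe selection thresholds open.

Much is now known about the individual demands. Online compression of GPs
was analyzed by Koppel et al~\cite{Koppel}. Deterministic error bounds for
a given data set were derived by Maddalena et al~\cite{Maddalena} and
Scharnhorst et al~\cite{Scharnhorst}, and probabilistic bounds for bounded
noise appear in \cite{Reed,Teutsch}. Performance guarantees mostly rest on
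least-squares confidence sets \cite{Srinivas}. Kakade et al~\cite{Kakade}
obtained regret, that is, cumulative excess cost, of order $\sqrt T$ for
kernel models. Schiffer and Janson~\cite{Schiffer} obtained this order for
a constrained scalar linear system. Prajapat et al~\cite{Prajapat} learn GP
dynamics to accuracy $a$ from roughly $a^{-2}$ samples, safely with high
probability and starting from only a local safe set. For untruncated
Gaussian noise, the order $\sqrt T$ is unavoidable even for static plants
\cite{Scarlett}.

The noise in \cite{Maiworm}, however, has a density that jumps at the edge
of its support. Such an edge is known to speed up estimation, both in
set-membership identification \cite{Bai} and in nonparametric regression
\cite{Jirak}. The closest result to ours is that of Li et al~\cite{Li}, who
proved the rate $1/T$, up to logarithms, for persistently excited linear
systems, also with a learned noise bound. Their estimator keeps every
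sample, and they list a computationally efficient version as open.

We show that the edge allows all three demands to be met at once for
nonparametric nonlinear plants. The contributions are:
\begin{itemize}
\item An evolving GP with a deterministic error bound. For a known noise
bound, both its size and its expected cumulative error are of the order of
the information gain of the kernel (Theorems~\ref{thm:bound}
and~\ref{thm:sum}). No excitation is needed.
\item A rule that learns the selection threshold when only an interval for
the noise bound is known (Theorem~\ref{thm:threshold}).
\item A predictive controller with guaranteed constraint satisfaction and,
for the squared exponential kernel, polylogarithmic regret
(Theorem~\ref{thm:regret} and Corollary~\ref{cor:se}). It assumes a known
safe input at every state and is compared with the benchmarks of
Definition~\ref{def:bench}.
\item Lower bounds (Theorems~\ref{thm:lowpred} and~\ref{thm:lowreg}). The
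cumulative error for the squared exponential kernel is optimal up to a
constant. The regret for H\"older plants is optimal up to logarithms.
\end{itemize}

Several tools are borrowed. Our update is a cutting-plane method in
function space. Its potential adds a logarithmic barrier and a quadratic
term to the volumetric barrier of Vaidya~\cite{Vaidya}, as in Lee et
al~\cite{Lee}; see also \cite{Jezequel}. Shallow cuts were used for online
learning by Cohen et al~\cite{Cohen}. The controller truncates value
functions as in \cite{Fruit,Hong} and offsets constraint tightening by an
enlarged exploration bonus as in \cite{Pacchiano}. Local GPs on a partition
were used in \cite{Janz}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:gp}
develops the learning rule and Section~\ref{sec:mpc} the controller.
Section~\ref{sec:limits} proves the lower bounds, and
Section~\ref{sec:conclusion} concludes.

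\medskip\noindent\emph{Notation}\quad
In a Hilbert space, $q\otimes q$ is the operator
$g\mapsto\langle q,g\rangle q$, and $\|g\|_A^2=\langle g,Ag\rangle$. The
total variation distance is $\mathrm{TV}(P,P')=\sup_G|P(G)-P'(G)|$. We set
$\operatorname{sign}0=1$ and $\log_+=\max\{\log,0\}$. Constants $C,C',c'$
and those in $O(\cdot)$ may depend on the problem data, including $d$, but
not on $T$.

\section{Problem Formulation}
\label{sec:problem}

The plant is the nonlinear autoregressive system
\begin{equation}
 y_{k+1}=f(w_k)+\epsilon_k,\qquad w_k=(x_k,u_k)\in\R^d,
\end{equation}
with scalar input and output and the measured state
\[
 x_k=(y_k,\dots,y_{k-m_y},u_{k-1},\dots,u_{k-m_u})\in\R^{n_x},
 \qquad d=n_x+1 .
\]
Thus $x_{k+1}=F(w_k,y_{k+1})$ for a known shift map $F$. Let $\X$ be
compact, $x_0\in\X$, $\U$ a compact interval, and $\W=\X\times\U$. The
constraints are
\begin{equation}\label{eq:constraint}
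 u_k\in\U,\qquad y_{k+1}\in\Y(w_k),
\end{equation}
where the known set-valued map $\Y(\cdot)$ has a closed graph and
$y\in\Y(w)$ implies $F(w,y)\in\X$. A constant interval $\Y$ with
$\X=\Y^{m_y+1}\times\U^{m_u}$ gives ordinary output constraints. The stage
cost $\ell:\W\to\R$ is known and continuous.

Let $\kk$ be a continuous covariance function with $\kk(w,w)\le B^2$ on
$\W$, and let $\Hk$ be its reproducing kernel Hilbert space. Our main
example is the squared exponential kernel
\begin{equation}\label{eq:se}
 \kk(w,w')=B^2\exp(-\|w-w'\|^2/2).
\end{equation}
Other length scales amount to a rescaling of the regressors.

\begin{assumption}[Plant]\label{ass:plant}
The set $\W$ is the union of known closed cells $\W_1,\dots,\W_S$. For each
$i$ there is $g_i^*\in\Hk$ with $\|g_i^*\|\le1$ and $|f-g_i^*|\le\mu$ on
$\W_i$, where $\mu\ge0$ is known.
\end{assumption}

Any known norm bound can be absorbed in $B$. The main case is $S=1$ and
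$\mu=0$. Several cells are needed only for H\"older plants.

\begin{assumption}[Noise]\label{ass:noise}
Let $p_e$ be the density proportional to
$\exp(-z^2/(2\sigma_{\mathrm n}^2))$ on $[-e,e]$, with known
$\sigma_{\mathrm n}\in(0,\infty]$. The $\epsilon_k\in[-\eb,\eb]$ are
independent with density $p_{\eb}$, and bounds
$0<\epsilon_{\min}\le\eb\le\epsilon_{\max}$ are known.
\end{assumption}

The choice $\sigma_{\mathrm n}=\infty$ gives uniform noise. Put
$c=\min\{p_{\epsilon_{\max}}(\epsilon_{\max}),1/B\}$ and
$\bar p=p_{\epsilon_{\min}}(0)$. Then $c\,\epsilon_{\max}\le1$, and
$c\le p_{\eb}\le\bar p$ on the support. Hence
\begin{equation}\label{eq:edge}
 \Prob(\pm\epsilon_k>\eb-a)\ge ca\qquad\text{for }0\le a\le1/c .
\end{equation}
Moreover, for $e\ge\eb$,
\begin{equation}\label{eq:tv}
 \mathrm{TV}\big(p_{\eb}(\cdot-z),\,p_e(\cdot-z')\big)
 \le\bar p\,\big(|z-z'|+2(e-\eb)\big).
\end{equation}
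Indeed, shifting the unimodal density $p_{\eb}$ by $a$ changes it by at
most $\bar p|a|$ in total variation, and $p_{\eb}$ is $p_e$ conditioned on
$[-\eb,\eb]$.

We say that $w\in\W$ has \emph{margin} $s\ge0$ if
$[f(w)-\eb-s,\,f(w)+\eb+s]\subseteq\Y(w)$. It is \emph{safe} if it has
margin $0$.

\begin{assumption}[Safe input]\label{ass:safe}
A closed set $\W_{\mathrm s}\subseteq\W$ of safe pairs is known, and it
contains a pair $(x,u)$ for every $x\in\X$.
\end{assumption}

These inputs may perform poorly. The benchmark is not restricted to them
and may operate on the true constraint boundary.

\begin{definition}[Benchmark]\label{def:bench}
An average cost $J$ is \emph{$(H,\Lambda)$-attainable} if there is a Borel
function $h:\X\to[0,H]$ with the following property. For each $x\in\X$
there is a continuous path $u:[0,\bar s]\to\U$, $\bar s\ge0$, with
$(x,u(\bar s))\in\W_{\mathrm s}$, such that every $w=(x,u(s))$ has margin
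$s$ and
\begin{equation}\label{eq:bench}
 Q(w):=\ell(w)+\E\,h\big(F(w,f(w)+\epsilon)\big)\le J+h(x)+\Lambda s .
\end{equation}
\end{definition}

The objective is to satisfy \eqref{eq:constraint} and keep the regret
$\E\sum_{k<T}(\ell(w_k)-J)$ small. The controller knows $H$ and $\Lambda$,
but not $f$, $J$, or $h$.

\begin{remark}[Meaning of the benchmark]
At $s=0$, \eqref{eq:bench} is the Bellman inequality of a safe feedback
$\kappa(x)=u(0)$ with average cost at most $J$ and relative value function
$h$. This can be an MPC law designed with the true model, or the optimal
feedback, provided that $h$ is bounded. The path is a Slater-type
condition. It holds in the following two cases.

(a) If all pairs are known to be safe, as with soft output constraints and
a large interval $\Y$, take $\W_{\mathrm s}=\W$ and $\bar s=\Lambda=0$.

(b) Let $\Y$ be a constant interval and let the known safe inputs have a
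common margin $\bar s>0$. Let $f(x,\cdot)$ be continuous and monotone with
slope at least $\iota>0$ in modulus, and let $Q(x,\cdot)$ be
$L_Q$-Lipschitz on the safe inputs. Move from $\kappa(x)$ to the known safe
input so that $f(x,u(s))$ is affine in $s$. Then $(x,u(s))$ has margin $s$,
and $\Lambda=L_Q|\Y|/(\iota\bar s)$ works. If $m_u=0$ and $\ell,f$ are
Lipschitz in $u$, the Lipschitz property of $Q$ follows from \eqref{eq:tv}.
\end{remark}

\section{Gaussian Processes}
\label{sec:gp}

In this section the regressors $w_k\in\W$ may depend on the past in any
way. The proofs use only $|\epsilon_k|\le\eb$ and, for the probabilistic
statements, \eqref{eq:edge} conditionally on the past.

\subsection{Basics}

Write $\phi(w)=\kk(\cdot,w)$. A GP with training inputs $w_1,\dots,w_n$,
targets $z_j$, and noise variances $r_j>0$ has the posterior mean and
variance \cite{Rasmussen}
\begin{equation}\label{eq:posterior}
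 m(w)=\mathbf k(w)^{\mathsf T}(K+R)^{-1}z,\qquad
 \sigma^2(w)=\kk(w,w)-\mathbf k(w)^{\mathsf T}(K+R)^{-1}\mathbf k(w),
\end{equation}
where $K=[\kk(w_i,w_j)]$, $R=\operatorname{diag}(r_j)$, and
$\mathbf k(w)=[\kk(w_j,w)]$. By the Woodbury identity,
$\sigma(w)=\|\phi(w)\|_{A^{-1}}$ with
$A=I+\sum_jr_j^{-1}\phi(w_j)\otimes\phi(w_j)$.

We measure the complexity of the kernel by a weighted form of the maximal
information gain \cite{Srinivas},
\[
 \Gamma(z)=\sup\Big\{\log\det\Big(I+\sum_j\omega_j\,\phi(w_j)\otimes\phi(w_j)\Big):
 w_j\in\W,\ \omega_j\ge0,\ \sum_j\omega_j\le z\Big\},
\]
where all sums are finite. For the kernel \eqref{eq:se},
Appendix~\ref{app:se} shows that
\begin{equation}\label{eq:gamma}
 \Gamma(z)=O(\gamma_z)\quad(z\to\infty),\qquad
 \gamma_z:=\frac{(\log z)^{d+1}}{(\log\log z)^d}.
\end{equation}

\subsection{Evolving Gaussian Processes}

A prediction error close to the noise bound gives one-sided information on
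$f$ that is certain. We store only such samples.

Each cell has its own model, built from records
$(w_j,\hat z_j,\varsigma_j,s_j)$. A record contains a regressor, the
prediction made there, a sign, and a scale $s_j>0$. For $g\in\Hk$ define
\[
 q_j=\frac{\varsigma_j\phi(w_j)}{s_j},\qquad
 \rho_j(g)=1+\frac{\varsigma_j(g(w_j)-\hat z_j)}{s_j},\qquad
 A(g)=I+\sum_j\frac{q_j\otimes q_j}{\rho_j(g)^2}.
\]
On the domain where all $\rho_j(g)>0$, let
\begin{equation}\label{eq:potential}
 \Phi(g)=\tfrac12\|g\|^2-\sum_j\log\rho_j(g)+20\log\det A(g).
\end{equation}
The model and its error bound are
\begin{equation}\label{eq:model}
 m=\arg\min\Phi,\qquad \sigma(w)=\|\phi(w)\|_{A(m)^{-1}},\qquad
 b(w)=M\max\{\sigma(w),\sbar\}.
\end{equation}
The threshold $\sbar>0$ and the integer data budget $M$ are chosen such
that
\begin{equation}\label{eq:budget}
 \sbar\ge20\mu,\qquad M\ge900\big(1+\Gamma(M/\sbar^2)\big).
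\end{equation}
We have not optimized the numerical constants.

All models start without records. At time $k$ a cell containing $w_k$ is
selected before $y_{k+1}$ is observed. We write $\hat y_{k+1}$, $\sigma_k$,
and $b_k$ for the values of its $m$, $\sigma$, and $b$ at $w_k$, and set
$e_k=y_{k+1}-\hat y_{k+1}$. Let $\bar e_k$ be an error threshold known at
time $k$.

\begin{urule}[Data selection]\label{rule:select}
If
\[
 |e_k|>\bar e_k-\sigma_k/20\qquad\text{and}\qquad\sigma_k>\sbar,
\]
add the record $(w_k,\hat y_{k+1},\operatorname{sign}e_k,10\sigma_k)$ to
the selected cell and recompute \eqref{eq:model}. Otherwise discard the
sample.
\end{urule}

The new $\rho_j$ equals $1$ at the previous minimizer, so the domain of
$\Phi$ is never empty.

\begin{lemma}\label{lem:growth}
The function $\Phi$ is convex and has a unique minimizer $m$, which lies
in the span of the $\phi(w_j)$. For $g$ in the domain and
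$t=\|g-m\|_{A(m)}$,
\begin{equation}\label{eq:growth}
 \Phi(g)\ge\Phi(m)+\frac{t^2}{2(1+t)} .
\end{equation}
If $t<1$, then also $A(g)\preceq(1-t)^{-2}A(m)$.
\end{lemma}

\begin{proof}
Let $G$ be the Gram matrix of the $q_j$. Expansion in principal minors
gives
\[
 \det A(g)=\sum_{\mathcal I}\det G_{\mathcal I}\prod_{j\in\mathcal I}\rho_j(g)^{-2}.
\]
The minors are nonnegative and the $\rho_j$ are affine. Thus $\det A$ is a
sum of log-convex functions, and $\log\det A$ is convex. It is also
nonnegative. Hence $\Phi$ is strictly convex and tends to infinity at the
boundary of its domain and as $\|g\|\to\infty$. A component orthogonal to
all $\phi(w_j)$ only increases $\|g\|$. This proves the first statement.

Put $\zeta_j=\langle q_j,g-m\rangle/\rho_j(m)$. Then
\[
 \rho_j(g)=(1+\zeta_j)\rho_j(m),\qquad t^2=\|g-m\|^2+\sum_j\zeta_j^2 .
\]
In particular $|\zeta_j|\le t$, which gives the bound on $A(g)$. Since
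$\nabla\Phi(m)=0$ and $\log\det A$ lies above its tangent at $m$,
\[
 \Phi(g)-\Phi(m)\ge\tfrac12\|g-m\|^2+\sum_j\big(\zeta_j-\log(1+\zeta_j)\big).
\]
Finally,
$\zeta-\log(1+\zeta)=\int_0^\zeta\frac{s}{1+s}\,ds\ge\frac{\zeta^2}{2(1+|\zeta|)}$
for $\zeta>-1$, which yields \eqref{eq:growth}.
\end{proof}

\begin{remark}[Computation]
An update is a convex program with one variable per record. If
$m=\sum_j\alpha_j\phi(w_j)$, then $m$ and $\sigma$ have the form
\eqref{eq:posterior} with $r_j=(s_j\rho_j(m))^2$ and
$z_j=m(w_j)+r_j\alpha_j$. They can be evaluated with a Cholesky factor as
usual. The targets and variances are refitted quantities, so the model is
not the Bayesian posterior of the measured outputs.
\end{remark}

Fix an operating time $T$. Let $\Delta_k=\bar e_k-\eb$, and let $\tau$ be
the first $k<T$ with $\Delta_k<0$, or $\tau=T$ if there is none. If $\eb$
is known, we take $\bar e_k=\eb$, so that $\Delta_k=0$ and $\tau=T$.

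\begin{theorem}[Data budget and deterministic error bound]\label{thm:bound}
Let Assumption~\ref{ass:plant} and \eqref{eq:budget} hold. For all
regressors and all noise values $|\epsilon_k|\le\eb$, up to time $\tau$,
the model of every cell $\W_i$ has fewer than $M$ records and satisfies
\[
 |f(w)-m(w)|\le b(w)\qquad\text{for all }w\in\W_i .
\]
\end{theorem}

\begin{proof}
We show that every record raises $\min\Phi$ by a constant, and then bound
$\Phi$ from above at $g^*=g_i^*$.

Consider an update from $\Phi$, with minimizer $m$, to $\Phi'$. The new
record has $\rho(m)=1$ and $\|q\|_{A(m)^{-1}}=1/10$. Let $g$ be in the new
domain and $t=\|g-m\|_{A(m)}$. Then $\rho(g)\le1+t/10$. The rank-one
determinant formula gives
\[
 \Phi'(g)=\Phi(g)-\log\rho(g)
 +20\log\Big(1+\|q\|^2_{A(g)^{-1}}/\rho(g)^2\Big).
\]
If $t\ge1/2$, we drop the last term and obtain from \eqref{eq:growth}
\[
 \Phi'(g)-\Phi(m)\ge\frac t6-\frac t{10}\ge\frac1{30}.
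\]
If $t<1/2$, Lemma~\ref{lem:growth} gives $\|q\|_{A(g)^{-1}}\ge1/20$, and
$\rho(g)\le21/20$. Therefore
\[
 \Phi'(g)-\Phi(m)\ge\frac{t^2}3-\frac t{10}+20\log\Big(1+\frac1{441}\Big)
 \ge-\frac3{400}+\frac{20}{442}>\frac1{30}.
\]
Without records the minimum is $0$. With $n$ records we thus have
$\min\Phi\ge n/30$.

Next, let a record with sign $\varsigma$ be stored at a time $k<\tau$.
Rule~\ref{rule:select} and $\bar e_k\ge\eb$ give
\[
 \varsigma\big(f(w_k)-\hat y_{k+1}\big)=|e_k|-\varsigma\epsilon_k>-\sigma_k/20 .
\]
Since $\mu\le\sbar/20<\sigma_k/20$, this implies $\rho(g^*)\ge99/100$.
Hence $g^*$ stays in the domain and $-\log\rho_j(g^*)\le1/99$. Moreover,
each $\phi(w_j)\otimes\phi(w_j)$ has weight at most $\sbar^{-2}$ in
$A(g^*)$. With $\bar\Gamma=\Gamma(M/\sbar^2)$ we get, for $n\le M$,
\begin{equation}\label{eq:sandwich}
 \frac n{30}\le\Phi(m)\le\Phi(g^*)\le\frac12+\frac n{99}+20\bar\Gamma .
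\end{equation}
This forces $n\le22+861\bar\Gamma<M$. Records are added one at a time, so
their number never reaches $M$.

By \eqref{eq:sandwich}, $\Phi(g^*)-\Phi(m)\le\frac12+20\bar\Gamma$. Using
\eqref{eq:growth} and $t^2/(1+t)\ge t-1$, we find
$\|g^*-m\|_{A(m)}\le2+40\bar\Gamma\le M/20$. The Cauchy--Schwarz inequality
now gives $|f(w)-m(w)|\le\mu+M\sigma(w)/20\le b(w)$.
\end{proof}

No record ever has to be deleted. The next theorem rests on the fact that
the probability of storing a sample is at least proportional to the
current model error. A bound on the memory is therefore also a bound on the
cumulative error.

\begin{theorem}[Cumulative error]\label{thm:sum}
Let Assumptions~\ref{ass:plant} and~\ref{ass:noise} and \eqref{eq:budget}
hold, and put
$\xi_k=\min\{|f(w_k)-\hat y_{k+1}|+\sigma_k/20,\ 1/c\}$. Then
\begin{align}
 \E\sum_{k<\tau}\xi_k&\le\frac{SM}c+2M\sbar T+\E\sum_{k<\tau}\Delta_k,
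 \label{eq:sumxi}\\
 \E\sum_{k<\tau}b_k&\le\frac{20SM^2}c+41M^2\sbar T+20M\,\E\sum_{k<\tau}\Delta_k .
 \label{eq:sumb}
\end{align}
\end{theorem}

\begin{proof}
Condition on the past at a time $k<\tau$, and let $\pi_k$ be the
probability that the sample is stored. If $\sigma_k\le\sbar$, then
$\xi_k\le2M\sbar$ by Theorem~\ref{thm:bound}. Otherwise let
$\varsigma=\operatorname{sign}(f(w_k)-\hat y_{k+1})$. We have
$|e_k|\ge|f(w_k)-\hat y_{k+1}|+\varsigma\epsilon_k$, so the sample is stored
whenever $\varsigma\epsilon_k>\eb-(\xi_k-\Delta_k)$. By \eqref{eq:edge},
$\pi_k\ge c(\xi_k-\Delta_k)$. In both cases
\[
 \xi_k\le\pi_k/c+2M\sbar+\Delta_k .
\]
The expectation of $\sum_{k<\tau}\pi_k$ is the expected number of records,
which is at most $SM$. This proves \eqref{eq:sumxi}. Since
$\sigma_k\le B\le1/c$, we have $\sigma_k\le20\xi_k$. Thus
$b_k\le M\sbar+20M\xi_k$, and \eqref{eq:sumb} follows.
\end{proof}

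\begin{remark}[Comparison with the standard GP]
At a constant regressor, the standard GP trained on all samples returns a
shrunken sample mean. By the central limit theorem its expected cumulative
error is of order $\sqrt T$. Rule~\ref{rule:select} reduces this to a
polylogarithmic quantity, see Corollary~\ref{cor:se}.
\end{remark}

\subsection{Automatic Choice of the Threshold}

A threshold below $\eb$ can invalidate the error bound, and a threshold
above $\eb$ can stall learning. If $\eb$ is unknown, we start from
$\bar e_0=\epsilon_{\max}$ and lower the threshold after long periods
without large errors. Fix $\alpha\in(0,1)$ and put
\[
 L=\log(2T/\alpha),\qquad a_j=\frac L{c\,2^j}\quad(j\ge0).
\]
A \emph{$j$-block} is a set $\{k-2^j,\dots,k-1\}$ where $k$ is a positive
multiple of $2^j$.

\begin{urule}[Threshold update]\label{rule:threshold}
At time $1\le k<T$, find the smallest $j$ such that $2^j$ divides $k$ and
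\[
 \max_{k-2^j\le l<k}|e_l|\le\bar e_{k-1}-2a_j .
\]
Set $\bar e_k=\bar e_{k-1}-a_j$. If there is no such $j$, set
$\bar e_k=\bar e_{k-1}$.
\end{urule}

This rule needs one running maximum for each $j\le\log_2T$.

\begin{theorem}[Learned threshold]\label{thm:threshold}
Under the assumptions of Theorem~\ref{thm:sum}, Rule~\ref{rule:threshold}
gives $\Prob(\tau<T)\le\alpha$. For every noise realization,
\[
 \sum_{k<\tau}\Delta_k\le Z:=2M\sbar T
 +\frac{C_0M^2L}c\Big(S+\log_+\frac{\epsilon_{\max}}{\sbar}\Big),
\]
where $C_0$ is an absolute constant. The threshold changes at most $2cZ$
times before $\tau$.
\end{theorem}

\begin{proof}
If $\tau<T$, the $j$-block that caused the change at time $\tau$ satisfies
$\max|e_l|\le\bar e_\tau-a_j<\eb-a_j$. This requires $a_j\le\eb\le1/c$. As
in the previous proof, $|e_l|\ge\varsigma\epsilon_l$ for a sign $\varsigma$
determined by the past. By \eqref{eq:edge}, a given $j$-block has this
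property with probability at most $(1-ca_j)^{2^j}\le e^{-L}$. There are at
most $2T$ blocks, so $\Prob(\tau<T)\le\alpha$.

Times with $\Delta_k<2M\sbar$ contribute at most $2M\sbar T$ to the sum.
Put $\theta=1/(105M)$. We claim that at any other time $k<\tau$ at which
the sample is discarded,
\begin{equation}\label{eq:quiet}
 v:=|e_k|-\eb\le(1-5\theta)\Delta_k .
\end{equation}
If $\sigma_k\le\sbar$, Theorem~\ref{thm:bound} gives
$v\le M\sbar\le\Delta_k/2$. If $\sigma_k>\sbar$, it gives $v\le M\sigma_k$,
while Rule~\ref{rule:select} gives $v\le\Delta_k-\sigma_k/20$. Eliminating
$\sigma_k$ yields $v\le(1-\frac1{20M+1})\Delta_k$. This proves
\eqref{eq:quiet}.

Divide the times $k<\tau$ with $\Delta_k\ge2M\sbar$ into phases according
to
\[
 (1-\theta)D<\Delta_k\le D,\qquad D=\epsilon_{\max}(1-\theta)^i,\quad i\ge0 .
\]
The phases are intervals, because $\Delta_k$ is nonincreasing. At most
$1+\theta^{-1}\log_+(\epsilon_{\max}/\sbar)$ of them are nonempty. For a
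given phase choose $j$ with $\theta D\le a_j<2\theta D$. This is possible
since $a_0\ge\epsilon_{\max}\log2\ge\theta D$.

Suppose that a $j$-block $\{k-2^j,\dots,k-1\}$ lies in the phase and
contains no stored sample. By \eqref{eq:quiet},
\[
 \max|e_l|\le\eb+(1-5\theta)D<\bar e_{k-1}-2a_j .
\]
Unless $k=T$, the threshold then drops by at least $a_j\ge\theta D$. In
either case the phase ends. Thus every complete $j$-block of the phase,
except possibly the last, contains a stored sample. A phase with $n$ stored
samples therefore has length at most $(n+3)2^j$, and contributes at most
$(n+3)2^jD\le(n+3)L/(c\theta)$. Summing over the phases, with at most $SM$
stored samples in total, gives the bound $Z$.

Finally, a change by $a_j$ at a time $k<\tau$ implies $\Delta_l\ge a_j$
throughout its block. That block contributes at least $L/c$ to
$\sum\Delta_l$. For fixed $j$ the blocks are disjoint, so there are at most
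$cZ/L$ such changes. At most $\log_2(2T)\le2L$ values of $j$ occur.
\end{proof}

\section{Gaussian Process Based Model Predictive Control}
\label{sec:mpc}

The controller uses $b$ twice. It tightens the constraints by $b$, and it
subtracts a multiple of $b$ from the cost to encourage learning.

\subsection{Prediction Model}

Let $m^i$ and $b^i$ belong to the current model of cell $i$, and let
$\bar e$ be the current threshold. The \emph{certified set} consists of
$\W_{\mathrm s}$ and all $w$ such that, for some cell $\W_i$ containing
$w$,
\[
 \big[m^i(w)-b^i(w)-\bar e,\ m^i(w)+b^i(w)+\bar e\big]\subseteq\Y(w).
\]
This set is closed. An \emph{action} at $x$ is a pair $(u,i)$ such that
$w=(x,u)$ is certified and lies in $\W_i$. The index $i$ is the cell used
for prediction and in Rule~\ref{rule:select}. We extend every function
$V:\X\to[0,H]$ by the value $H$ outside $\X$ and define
\[
 (\hat P^iV)(w)=\int V\big(F(w,m^i(w)+z)\big)\,p_{\bar e}(z)\,dz .
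\]

\subsection{MPC Optimization Problem}

Let $N$ be the prediction horizon and $\lambda=2\Lambda+H\bar p$. We
optimize over feedback laws by dynamic programming. Starting from
$V_0\equiv H$, compute for $j=1,\dots,N$ and $x\in\X$
\begin{equation}\label{eq:dp}
\begin{aligned}
 G_j(x)&=\min_{\text{actions }(u,i)}
 \big\{\ell(x,u)-\lambda b^i(x,u)+(\hat P^iV_{j-1})(x,u)\big\},\\
 J_j&=\sup_{\X}G_j-H,\qquad V_j(x)=\max\{0,\ G_j(x)-J_j\}.
\end{aligned}
\end{equation}
Then $0\le V_j\le H$ and $\sup_\X V_j=H$. Let $\kappa_j(x)$ be a
minimizer; Appendix~\ref{app:meas} shows that a measurable one exists.

The controller applies $\kappa_N,\kappa_{N-1},\dots,\kappa_1$ at successive
times. It solves \eqref{eq:dp} again and restarts with $\kappa_N$ whenever
a sample has been stored, the threshold has changed, or the horizon is used
up. We call the time between two restarts an \emph{episode}.

\subsection{Constraint Satisfaction and Regret}

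\begin{theorem}[Safety and regret]\label{thm:regret}
Let Assumptions~\ref{ass:plant}--\ref{ass:safe} and \eqref{eq:budget} hold,
and let $J$ be $(H,\Lambda)$-attainable. Use either
Rule~\ref{rule:threshold} or $\bar e_k=\eb$. In the latter case $\tau=T$,
and we set $Z=0$. Then, for every noise realization and all $k<\tau$,
problem \eqref{eq:dp} is feasible and \eqref{eq:constraint} holds.
Moreover,
\begin{equation}\label{eq:regret}
\begin{aligned}
 \E\sum_{k<\tau}\big(\ell(w_k)-J\big)\le{}&
 \frac{40\lambda SM^2}c+82\lambda M^2\sbar T\\
 &+2H\Big(1+SM+\frac TN\Big)+(44\lambda M+4Hc)Z .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
By Assumption~\ref{ass:safe}, an action exists at every $x\in\X$. Before
time $\tau$, every certified pair is safe by Theorem~\ref{thm:bound}.
Feasibility and \eqref{eq:constraint} follow by induction.

For the regret, fix an episode that starts before $\tau$. During it the
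models and $\Delta=\bar e-\eb\ge0$ are constant. Put $J'=J+2\lambda\Delta$.
By \eqref{eq:tv} and Theorem~\ref{thm:bound}, every Borel $V$ with values
in $[0,H]$ satisfies
\begin{equation}\label{eq:mismatch}
 \big|(\hat P^iV)(w)-\E\,V(F(w,f(w)+\epsilon))\big|
 \le H\bar p\,\big(b^i(w)+2\Delta\big),\qquad w\in\W_i .
\end{equation}

\emph{Step 1: the bonus pays for the tightening.}
Fix $x$ and let $w(s)=(x,u(s))$ be the path of
Definition~\ref{def:bench}. Let $\mathcal I_-$ be the set of $s$ with
$s\le2b^i(w(s))+\Delta$ for some cell $\W_i$ containing $w(s)$. Let
$\mathcal I_+$ be defined with the reverse inequality, together with the
point $\bar s$. These two sets are closed and cover $[0,\bar s]$, and
$0\in\mathcal I_-$. By connectedness they share a point $s$.

The pair $w=w(s)$ is certified. Indeed, either $w\in\W_{\mathrm s}$, or
$w$ has margin $2b^i(w)+\Delta$ for a cell containing it, and
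$|f-m^i|\le b^i$ on that cell. Now take the cell $i$ that witnesses
$s\in\mathcal I_-$, and write $b=b^i(w)$. From \eqref{eq:bench} and
\eqref{eq:mismatch},
\begin{equation}\label{eq:optimism}
\begin{aligned}
 \ell(w)-\lambda b+(\hat P^ih)(w)
 &\le J+h(x)+\Lambda(2b+\Delta)+H\bar p(b+2\Delta)-\lambda b\\
 &\le J'+h(x).
\end{aligned}
\end{equation}

\emph{Step 2: the offsets $J_j$ average to at most $J'$.}
Let $d_j=\sup_\X(V_j-h)$. Since $\sup_\X V_j=H$, we have $0\le d_j\le H$,
and $V_j\le h+d_j$ holds also outside $\X$. By \eqref{eq:optimism},
$G_j\le J'+h+d_{j-1}$ on $\X$. It follows that $J'+d_{j-1}-J_j\ge0$, and
hence that $V_j\le h+J'+d_{j-1}-J_j$. Thus
\[
 J_j\le J'+d_{j-1}-d_j .
\]
The sum of $J_j-J'$ over consecutive indices is therefore at most $H$.

\emph{Step 3: summation along the closed loop.}
Suppose that $\kappa_j$ is applied at a time $k<\tau$. Using
$G_j\le J_j+V_j$, \eqref{eq:mismatch}, and $H\bar p\le\lambda$, we obtain
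\[
 \ell(w_k)-J\le(J_j-J')+V_j(x_k)-\E\big[V_{j-1}(x_{k+1})\mid\text{past}\big]
 +2\lambda b_k+4\lambda\Delta_k .
\]
The event $\{k<\tau\}$ is determined by the past. After summing and taking
expectations, we may therefore replace the conditional expectation by
$V_{j-1}(x_{k+1})$. Within an episode the $V$-terms then telescope to at
most $H$, and the terms $J_j-J'$ sum to at most $H$ by Step~2. By
Theorems~\ref{thm:bound} and~\ref{thm:threshold}, there are at most
$1+SM+T/N+2cZ$ episodes. Inserting \eqref{eq:sumb} and
$\sum_{k<\tau}\Delta_k\le Z$ gives \eqref{eq:regret}.
\end{proof}

\begin{corollary}[Squared exponential kernel]\label{cor:se}
In Theorem~\ref{thm:regret}, let the kernel be \eqref{eq:se}, $S=1$, and
$\mu=0$. The parameters can be chosen so that the following holds.
\begin{enumerate}
\item[(i)] If $\eb$ is known, then over a given time $T$ the controller
stores $O(\gamma_T)$ points, never violates the constraints, and has regret
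$O(\gamma_T^2)$. The predictions $\tilde y_{k+1}$ obtained by clipping
$\hat y_{k+1}$ to $[-B,B]$ satisfy
\[
 \E\sum_{k<T}|f(w_k)-\tilde y_{k+1}|=O(\gamma_T).
\]
This last bound holds for arbitrary causal regressors in $\W$.
\item[(ii)] If $\eb$ is unknown, the controller stores $O(\gamma_T)$ points
and has regret $O(\gamma_T^3\log^2T)$ up to time $\tau$. With probability
at least $1-1/T$, we have $\tau=T$ and no constraint is violated.
\item[(iii)] If $\eb$ is known and $M$ is any sufficiently large fixed
budget, the controller runs safely forever with fewer than $M$ points, and
\[
 \limsup_{T\to\infty}\frac1T\,\E\sum_{k<T}\ell(w_k)
 \le J+C\exp\big(-c'M^{1/(d+1)}\big)+\frac{2H}N ,
\]
where $C$ and $c'>0$ do not depend on $M$ or $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), take $\sbar=\alpha=1/T$, $N=T$, and
$M=\lceil900(1+\Gamma(T^3))\rceil$. By \eqref{eq:gamma}, $M=O(\gamma_T)$.
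Hence $M\le T$ for large $T$, and \eqref{eq:budget} holds. In (ii) we have
$Z=O(\gamma_T^2\log^2T)$. Now apply \eqref{eq:regret}. Since
$|f|\le B\le1/c$, the clipped error is at most $2\xi_k$, so
\eqref{eq:sumxi} gives the prediction bound.

For (iii), take $\sbar=\exp(-2c'M^{1/(d+1)})$. By \eqref{eq:gamma},
condition \eqref{eq:budget} holds for small $c'$ and large $M$. This
controller does not depend on $T$. Divide \eqref{eq:regret} by $T$ and let
$T\to\infty$.
\end{proof}

The plant need not belong to $\Hk$. For $\nu>0$ and $r=\lceil\nu\rceil-1$,
let $\mathcal C^\nu$ be the set of functions on $\R^d$ whose derivatives up
to order $r$ are bounded by $1$ and whose derivatives of order $r$ are
$(\nu-r)$-H\"older with constant $1$.

\begin{corollary}[H\"older plants]\label{cor:holder}
Replace Assumption~\ref{ass:plant} in Theorem~\ref{thm:regret} by
$f\in\mathcal C^\nu$ with known $\nu$. Then the cells and parameters can be
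chosen so that the number of stored points and the regret, both up to time
$\tau$, are $O\big(T^{d/(\nu+d)}(\log T)^{C}\big)$. The safety statements of
Corollary~\ref{cor:se}(i) and (ii) remain valid.
\end{corollary}

\begin{proof}
Intersect $\W$ with a grid of closed cubes of side $T^{-1/(\nu+d)}$. By
Appendix~\ref{app:se}, Assumption~\ref{ass:plant} holds for \eqref{eq:se}
with a constant $B$, $S=O(T^{d/(\nu+d)})$, and $\mu=CT^{-\nu/(\nu+d)}$.
Take $\sbar=20\mu$ and $\alpha,N,M$ as in Corollary~\ref{cor:se}(i) and
(ii). Both $S$ and $\sbar T$ are $O(T^{d/(\nu+d)})$, and \eqref{eq:regret}
gives the claim.
\end{proof}

\begin{remark}[Stability]
Suppose that the known safe inputs guarantee
$W(x_{k+1})\le\max\{\varrho W(x_k),\bar W\}$ for a continuous Lyapunov
function $W$, some $\varrho\in(0,1)$, and a level $\bar W\ge0$. This
inequality can be included in $\Y(w)$. Theorem~\ref{thm:regret} then gives
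$W(x_k)\le\max\{\varrho^kW(x_0),\bar W\}$ for all $k\le\tau$, and the regret
is measured against feedbacks that respect the same inequality. In contrast
to \cite{Maiworm}, no informative sample has to be rejected to preserve the
certificate.
\end{remark}

\section{Performance Limits}
\label{sec:limits}

In this section the learner may randomize, keep all data, and know the
noise density $p_{\eb}$. We first show that the prediction bound of
Corollary~\ref{cor:se}(i) is sharp.

\begin{theorem}[Prediction]\label{thm:lowpred}
Let the kernel be \eqref{eq:se}. For every large $T$ there is a fixed
regressor sequence in $[0,1]^d$ on which every causal predictor satisfies
\[
 \sup_{\|f\|\le1}\E\sum_{k<T}|f(w_k)-\hat y_{k+1}|\ge c'\gamma_T ,
\]
where $c'>0$ is a constant.
\end{theorem}

\begin{proof}
Let $n=\lfloor\log T/(8d\log\log T)\rfloor$. For $0\le j<n$ put
\[
 g_j(t)=e^{-t^2/2}\prod_{0\le i<j}(t-i/n).
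\]
Then $g_j(j/n)\ge e^{-1/2}n^{-n}$. The absolute values of the coefficients
of the polynomial sum to at most $2^n$. By the basis in
Appendix~\ref{app:se}, the norm of $g_j$ for $B=d=1$ is thus at most
$(2\sqrt n)^n$.

For $\mathbf j\in\{0,\dots,n-1\}^d$, let $g_{\mathbf j}$ be the tensor
product of $g_{j_1},\dots,g_{j_d}$, normalized in $\Hk$. For large $T$,
\[
 g_{\mathbf j}(\mathbf j/n)\ge B(4n)^{-2nd}\ge BT^{-1/4}.
\]
Moreover, $g_{\mathbf j}(\mathbf i/n)=0$ if $\mathbf i$ precedes
$\mathbf j$ lexicographically.

Draw $f=\sum\theta_{\mathbf j}g_{\mathbf j}$ with independent coefficients
uniform on $[-n^{-d},n^{-d}]$, so that $\|f\|\le1$. Present the points
$\mathbf j/n$ in lexicographic order, each $\lfloor T/n^d\rfloor$ times,
and fill the remaining times arbitrarily. Given all earlier coefficients
and data, $z=f(\mathbf j/n)$ is uniform on an interval of length at least
$T^{-1/3}$, for large $T$.

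Let $r_l(z)$ be the expected absolute error after $l$ observations at this
point, and put $a=1/(2\bar pl)$. By \eqref{eq:tv}, the laws of these
observations for $z$ and $z+a$ are within $1/2$ in total variation. Hence
$r_l(z)+r_l(z+a)\ge a/2$. For $l\ge\sqrt T$, the shift $a$ is at most half
the length of the interval, and integration shows that $r_l$ has average at
least $a/8$. Summing over $\sqrt T\le l<\lfloor T/n^d\rfloor$ gives a
constant multiple of $\log T$ for each of the $n^d$ points. Finally,
$n^d\log T$ is of order $\gamma_T$.
\end{proof}

For the regret we use the following control problem. Let $m_u=0$, as in the
case study of \cite{Maiworm}, and let $d=n_x+1\ge2$ be arbitrary. Take
\[
 \U=[0,1],\quad \Y=[-\bar y,\bar y],\quad \bar y=1+\eb,\quad
 \X=\Y^{n_x},\quad \ell(w_k)=(1-y_k)^2 .
\]
All plants below satisfy $0\le f\le1$, so we may take $\W_{\mathrm s}=\W$.
Put $H=(1+\bar y)^2$.

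\begin{theorem}[Regret]\label{thm:lowreg}
There is $c'>0$ such that, for every large $T$ and every controller, the
regret with respect to some $(H,0)$-attainable cost is at least
\begin{enumerate}
\item[(i)] $c'\,T^{d/(\nu+d)}$ for some $f\in\mathcal C^\nu$, and
\item[(ii)] $c'(\log T)^{d/2}$ for some $f$ with $\|f\|\le1$ for the kernel
\eqref{eq:se}.
\end{enumerate}
\end{theorem}

\begin{proof}
We hide one good input in each small region of the state space. The
function $\chi(t)=(\sin(\pi t)/(\pi t))^2$ satisfies $\int\chi=1$,
$\sum_{j\in\mathbb Z}\chi(t-j)=1$, and $\chi\ge4/\pi^2$ on $[-1/2,1/2]$.
Its Fourier transform is supported in $[-2\pi,2\pi]$.

Fix an integer $n$ and $\delta\in(0,1]$. Let
$\mathcal I=\{i\in\mathbb Z^{n_x}:\|i\|_\infty\le n\bar y+1\}$, and let
$\Psi_i(x)$ be the product of the values of $\chi$ at the coordinates of
$nx-i$. For $v\in\{1,\dots,n\}^{\mathcal I}$ define
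\[
 f_v(x,u)=\delta\sum_{i\in\mathcal I}\Psi_i(x)\,\chi(nu-v_i)\in[0,\delta].
\]
Choosing $u=v_i/n$ with $i$ nearest to $nx$ gives $f_v\ge a\delta$, where
$a=(4/\pi^2)^{n_x}$. Hence $J=\operatorname{Var}\epsilon+(1-a\delta)^2$ is
$(H,0)$-attainable with $h=\ell$. Under any controller,
\begin{equation}\label{eq:gap}
 \E_v\ell(w_{k+1})-J=\E_v\big(1-f_v(w_k)\big)^2-(1-a\delta)^2
 \ge a\delta-2\,\E_vf_v(w_k).
\end{equation}

Fix $n_x\le k<T$. Let $\eta$ consist of the controller's random seed and
the outputs up to time $k-n_x$. Then $u_k$ is a function of $(\eta,x_k)$,
and given $\eta$ the state $x_k$ has a density bounded by $\bar p^{\,n_x}$.
Define
\[
 \beta_{ij}(\eta)=n^{n_x}\int_\X\Psi_i(x)\,\chi\big(nu_k(\eta,x)-j\big)\,dx .
\]
These functions do not depend on $v$, are nonnegative, and satisfy
$\sum_j\beta_{ij}\le1$. Furthermore,
\begin{equation}\label{eq:hit}
 \E_vf_v(w_k)\le\delta\,(\bar p/n)^{n_x}\sum_{i\in\mathcal I}\E_v\beta_{iv_i}.
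\end{equation}

Let $\E'$ refer to the plant $f_v$ with its $i$th summand removed. This
plant does not depend on $v_i$. Coupling the two closed loops step by step
and using \eqref{eq:tv} gives
\[
 \E_v\beta_{iv_i}\le\E'\beta_{iv_i}
 +\bar p\,\delta\sum_{l<T}\E'\big[\Psi_i(x_l)\,\chi(nu_l-v_i)\big].
\]
We have $\Psi_i\le1$, and $\E'\Psi_i(x_l)\le(\bar p/n)^{n_x}$ for
$l\ge n_x$. The average of the right-hand side over $v_i$ is therefore at
most
\[
 \frac1n\Big(1+\bar p\,\delta\big(n_x+T(\bar p/n)^{n_x}\big)\Big).
\]
Since $|\mathcal I|\le Cn^{n_x}$, the average of \eqref{eq:hit} over $v$ is
at most $C\delta(1/n+\delta T/n^d)$. Choose $\delta=c_1n^d/T$ with a small
constant $c_1>0$. For large $n$ this average is at most $a\delta/4$. By
\eqref{eq:gap}, some $f_v$ then has regret at least
\[
 \tfrac12a\delta(T-n_x-1)-(n_x+1)J\ \ge\ \tfrac12ac_1n^d-C .
\]

It remains to choose $n$. The Fourier transform of $f_v$ is supported in
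$[-2\pi n,2\pi n]^d$. By Bernstein's inequality, the derivatives of $f_v$ of
order $j$ are bounded by $\delta(2\pi n)^j$, so its H\"older norm is at most
$C\delta n^\nu$. For $n=\lfloor T^{1/(\nu+d)}\rfloor$ and small $c_1$ we get
$f_v\in\mathcal C^\nu$, which proves (i).

For (ii), note that $\int f_v^2\le\delta\int f_v\le C\delta^2$. The Fourier
formula in Appendix~\ref{app:se} gives $\|f_v\|\le C\delta e^{\pi^2dn^2}$.
For $n=\lfloor(\log T/(2\pi^2d))^{1/2}\rfloor$ this is at most
$Cn^d/\sqrt T$, which is below $1$ for large $T$.
\end{proof}

Thus the exponent in Corollary~\ref{cor:holder} is optimal. For the squared
exponential kernel, the worst-case regret lies between the orders
$(\log T)^{d/2}$ and $(\log T)^{2d+2}$.

\section{Conclusion}
\label{sec:conclusion}

Under truncated Gaussian noise, an evolving GP with a squared exponential
kernel can combine polylogarithmic memory, a deterministic error bound, and
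the optimal order of cumulative error. Given a safe input at every state,
the resulting predictive controller satisfies the constraints and has
polylogarithmic regret against the benchmarks of
Definition~\ref{def:bench}. The selection threshold can be learned during
operation with high probability.

These results concern rates, and the constants are large. For truncation at
four standard deviations, as in the simulations of \cite{Maiworm}, $1/c$ is
at least about $7500\,\sigma_{\mathrm n}$. Outliers beyond the noise bound
are not covered. We have assumed that \eqref{eq:model} and \eqref{eq:dp} are
solved exactly, and the memory bound concerns the training data, not the
dynamic program. Open questions include the exact power of the logarithm in
the regret, a tractable replacement for \eqref{eq:dp}, and the case in which
safe inputs are known only near the reference.

\appendix

\section{The Squared Exponential Kernel}
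\label{app:se}

We use two standard facts about the kernel \eqref{eq:se} on $\R^d$. First,
the functions $Be^{-\|w\|^2/2}w^{\mathbf j}/\sqrt{\mathbf j!}$, indexed by
the multi-indices $\mathbf j$, form an orthonormal basis of $\Hk$
\cite{Steinwart}. Second,
$\|g\|^2=C\int|\hat g(\omega)|^2e^{\|\omega\|^2/2}\,d\omega$, and every
continuous square-integrable $g$ for which this integral is finite belongs
to $\Hk$ \cite{Wendland}. In particular, the norm is translation invariant.

\emph{Information gain.}
Let $\|w\|\le R_0$ on $\W$. Truncating the series of $\exp(w^{\mathsf T}w')$
before degree $n$ splits $\kk$ into two positive semidefinite kernels. The
first has rank at most $n^d$. The diagonal of the second is at most
$B^2R_0^{2n}/n!$ on $\W$. For positive semidefinite matrices,
$\log\det(I+K_1+K_2)\le\log\det(I+K_1)+\operatorname{tr}K_2$. Applying this
to the weighted Gram matrices gives
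\[
 \Gamma(z)\le n^d\log(1+B^2z)+zB^2R_0^{2n}/n! .
\]
For $n=\lceil2\log z/\log\log z\rceil$ the last term tends to zero. This
proves \eqref{eq:gamma}.

\emph{Local approximation.}
Let $f\in\mathcal C^\nu$ and consider a cube of side $a\le1$ with center
$w_0$. On this cube, $f(w)e^{\|w-w_0\|^2/2}$ has H\"older norm at most a
constant depending only on $d$ and $\nu$. Its Taylor polynomial $P(w-w_0)$
of degree $\lceil\nu\rceil-1$ has bounded coefficients and error at most
$Ca^\nu$. Hence $g^*(w)=e^{-\|w-w_0\|^2/2}P(w-w_0)$ satisfies
$|f-g^*|\le Ca^\nu$ on the cube. By the basis above, $\|g^*\|\le C'/B$, which
is at most $1$ for $B=C'$.

\section{Existence of Measurable Minimizers}
\label{app:meas}

Fix the number of records in each cell. Regard the finitely many numbers
describing the models, the threshold, and $J_1,\dots,J_{j-1}$ as parameters.
The actions lie in a compact set and have a closed graph, jointly in $x$
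and the parameters. Suppose that $V_{j-1}$, capped at $H$, is jointly lower
semicontinuous. The extension by $H$ preserves this property because $\X$
is closed. By Fatou's lemma, the objective in \eqref{eq:dp} is then lower
semicontinuous. Minimizing such a function over a compact variable subject
to a closed constraint gives a lower semicontinuous value and admits a
Borel minimizer \cite[Proposition~7.33]{Bertsekas}. As a supremum of lower
semicontinuous functions, $J_j$ is Borel in the parameters. Induction on
$j$ completes the argument.

\end{document}
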